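\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Itemset Estimation using Maximum Entropy: Relative Error Bounds and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Maximum entropy assigns a frequency to an itemset even if the itemset never occurs in the sample. Such frequencies are tiny, so it is their relative error that matters. Pagh and St\"ockel bounded this error for three items, assuming that the triple is much rarer than each of the seven other outcomes.

We treat any number of items and any family of known itemset frequencies. We assume that the true maximum entropy distribution has no zero entry, but not that any outcome is rare. We prove:
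1) A bound on the relative error of each entry under noisy input, with a converse for the largest error. When all proper subsets of $k\ge3$ items are known, the bound is exactly sharp.
2) An explicit monomial formula for every family, whose guarantee contains the theorem of Pagh and St\"ockel.
3) A formula for the number of samples needed to learn the whole maximum entropy distribution with small relative error. At every such data distribution, whether or not it has maximum entropy itself, the formula is matched by a two-point lower bound up to a factor depending only on the family.

For a single itemset we obtain matching bounds in two cases, each under a mild smallness condition: when all proper subsets are known, and when the data has maximum entropy.
\end{abstract}

\section{Introduction}

A recommender system often needs the probability of a combination of items that it has seldom or never seen. One remedy is to measure the frequencies of smaller itemsets and report the probability given by the maximum entropy (maxent) distribution with those frequencies. The measurements come from a sample, which raises a question: \emph{how accurate must they be, and how large must the sample be, for the answer to be within $1\%$ of what unlimited data would give?}

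Pagh and St\"ockel~\cite{PS} gave a sufficient condition for three items with known singleton and pair frequencies. Suppose that the maxent probability of the outcome $111$ is at most $\varepsilon$ times that of each other outcome, and that those seven probabilities have estimates $p_y$ with relative error $\varepsilon$. Their main theorem says that
\begin{equation}\label{eq:ps}
\tilde p=\frac{p_{110}\,p_{101}\,p_{011}\,p_{000}}{p_{100}\,p_{010}\,p_{001}}
\end{equation}
has relative error $O(\varepsilon)$. Under their rarity assumption $\tilde p$ is also close to the maxent estimate computed from the noisy input, so that estimate is stable too.

In this paper we identify the linear combinations of the input frequencies that control the relative error in general. This removes the rarity assumption and the restriction to triples, and it leads to matching upper and lower bounds on the sample size.

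\subsection{Motivating examples}\label{sec:examples}

{\bf A triple that is not very rare.}
In the movie example of~\cite{PS}, a user who loves two given films loves a third with estimated probability $14\%$. The rarity assumption then requires $\varepsilon$ to be about $0.14/0.86\approx0.16$ or more, however accurate the inputs are. We would like a guarantee that tends to zero with the input error.

{\bf Accurate counts, inaccurate estimate.}
Let $\tau$ be small, and consider the following two distributions, written before normalization.
\[
\begin{array}{c|cccc}
 &\ 111,\,100\ &\ 010,\,001\ &\ 110,\,101,\,011\ &\ 000\\ \hline
m & \tau^3 & 1 & \tau^2 & 1\\
q & \tau^3+\tau^2/2 & 1+\tau^2/2 & \tau^2/2 & 1-\tau^2/2
\end{array}
\]
They have the same singleton and pair frequencies, and $m$ is the maxent distribution for these. From $O(\tau^{-2})$ samples of $q$ we learn all eight entries of $q$ to within $1\%$. Yet Theorem~\ref{thm:samples} shows that $\Theta(\tau^{-4})$ samples are needed to learn $m_{111}$ with small constant relative error. So small relative errors in the observed counts do not imply stability, and input error must be measured differently.

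\subsection{Our results}

{\bf Problem definition.}
There are $k\ge2$ items and $N=2^k$ outcomes $y\in\{0,1\}^k$, called \emph{cells}. A \emph{table} is a nonnegative vector indexed by the cells. We are given the frequencies of the itemsets in a family $\F$, which contains $\emptyset$ and has size $d\ge2$. For a table $q$, let $m(q)$ be the table of largest entropy with the same frequencies as $q$. Throughout, $q$ is the true table and we assume that $m=m(q)$ is positive. We want to estimate $m_x$ for a cell $x$. The cell $x=1\cdots1$ gives the frequency of the whole itemset. The \emph{full family} consists of all proper subsets of the items; \cite[Theorem~1]{PS} concerns the full family with $k=3$.

Let $L$ be the span of the functions $y\mapsto\prod_{i\in S}y_i$ for $S\in\F$, and let $K=L^\perp$. For $g\in L$, the number $\ip gq$ is a linear combination of the given frequencies. A nonzero vector of a subspace is \emph{elementary} if its support is minimal under inclusion. Let $\G$ be the finite set of elementary vectors $g$ of $L$ with $\|g\|_\infty=1$, and put
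\[
\G_x=\{g\in\G: g_x\ne0\},\qquad \bar g=\frac{g}{\sum_y|g_y|m_y}.
\]
Let $a$ be the largest value of $\|h\|_1/(2|h_y|)$ over elementary vectors $h$ of $K$ and cells $y$ with $h_y\neq0$, with $a=1$ if $K=\{0\}$. It depends only on $\F$. For $0\le\rho<1$ define the interval
\[
R(\rho)=\left[\frac{(1-\rho)^a}{(1+\rho)^{a-1}},\ \frac{(1+\rho)^a}{(1-\rho)^{a-1}}\right].
\]

{\bf Our contribution.}
The main result shows that input error should be measured on the functions $\bar g$, and that to control the cell $x$ it suffices to consider $g\in\G_x$.

\begin{theorem}\label{thm:main}
Let $q$ and $q'$ be tables with $m=m(q)>0$, let $m'=m(q')$, and put
$\rho_x=\max_{g\in\G_x}|\ip{\bar g}{q'-q}|$.
\begin{enumerate}[(a)]
\item If $\rho_x<1$, then $m'_x/m_x\in R(\rho_x)$.
\item Conversely, $\max_x\rho_x\le\max_x|m'_x/m_x-1|$.
\item For the full family with $k\ge3$ and any $\rho\in(0,1)$, each endpoint of $R(\rho)$ is a limit of $m'_x/m_x$ along pairs of distributions with $\rho_x\to\rho$.
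\end{enumerate}
\end{theorem}

For triples and $x=111$ this reads as follows. Let $c_y$ be the value that inclusion--exclusion assigns to the cell $y$ when the triple frequency is set to $0$, and let $c'_y$ be its noisy version. If $|c'_y-c_y|\le\rho\,(m_x+m_y)$ for the seven cells $y\ne x$, with $\rho<1$, then
\[
\frac{(1-\rho)^4}{(1+\rho)^3}\le\frac{m'_x}{m_x}\le\frac{(1+\rho)^4}{(1-\rho)^3}.
\]

Next we extend formula~\eqref{eq:ps}. Let $\phi_y=(\prod_{i\in S}y_i)_{S\in\F}\in\mathbb R^d$. Given a table $p$ of estimates, scan the cells by decreasing $p_y$, and keep a cell if $\phi_y$ is linearly independent of the vectors already kept. For the set $J$ of kept cells there is a unique expansion $\phi_x=\sum_{y\in J}t_y\phi_y$. Set
\begin{equation}\label{eq:formula}
\tilde p_x=\prod_{y\in J,\ t_y\ne0}p_y^{\,t_y},
\end{equation}
or $\tilde p_x=0$ if one of these $p_y$ is zero. Let $\mu_x$ be the largest $\mu$ such that $\phi_x$ lies in the span of $\{\phi_y:m_y\ge\mu\}$. It is at least $m_x$ and can be far larger.

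\begin{theorem}\label{thm:formula}
Let $m=m(q)>0$ and $0\le\varepsilon<1/3$. If $|p_y-m_y|\le\varepsilon\max(m_y,\mu_x)$ for every cell $y$, then $\tilde p_x/m_x\in R\big(\varepsilon/(1-2\varepsilon)\big)$.
\end{theorem}

Thus all cells with $m_y\le\varepsilon\mu_x$ may be estimated as $0$. Under the hypotheses of \cite[Theorem~1]{PS} we have $\mu_x=\min_{y\ne x}m_y$ and may take $p_x=0$. Then \eqref{eq:formula} is \eqref{eq:ps}, and we recover that theorem with explicit constants.

{\bf Sample size.}
Now let $q$ be a distribution and $\hat q$ the empirical distribution of independent samples from it. An estimator \emph{succeeds} at $q$ if it has relative error at most $\varepsilon$ with probability at least $1-\delta$. We say that $n$ samples are \emph{necessary} at $q$ if there is a distribution $q'$ with $m(q')>0$ such that no estimator with fewer samples succeeds at both $q$ and $q'$. The \emph{sample complexity} is $\Theta(n)$ if $m(\hat q)$ succeeds with $O(n)$ samples and $\Omega(n)$ samples are necessary. For a function $f$ on the cells put
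\[
n_\varepsilon(f)=\frac{\Var_q f}{\varepsilon^2}+\frac{\|f-\E_qf\|_\infty}{\varepsilon}.
\]

\begin{theorem}\label{thm:samples}
Let $q$ be a distribution with $m=m(q)>0$, let $0<\varepsilon\le c$ and let $0<\delta\le1/8$. Here $c$, $C$ and all implied constants are positive and depend only on $\F$.
\begin{enumerate}[(a)]
\item For each cell $x$, the estimate $m(\hat q)_x$ succeeds with
$O(\max_{g\in\G_x}n_\varepsilon(\bar g)\log\frac1\delta)$ samples. The sample complexity of estimating all cells of $m$ at once is
\[
\Theta\Big(\max_{g\in\G}n_\varepsilon(\bar g)\,\log\frac1\delta\Big).
\]
\item For the full family, put
\[
V=\max_{y\ne x}\frac{q_x+q_y}{(m_x+m_y)^2},\qquad B=\max_{y\ne x}\frac1{m_x+m_y}.
\]
If $V\ge C$, the sample complexity of $m_x$ alone is $\Theta\big((V/\varepsilon^2+B/\varepsilon)\log\frac1\delta\big)$.
\item For any family, if $q=m$ and $\mu_x\le c$, the sample complexity of $m_x$ alone is $\Theta\big(\varepsilon^{-2}\mu_x^{-1}\log\frac1\delta\big)$. Formula~\eqref{eq:formula} with $p=\hat q$ also attains it, and the distribution $q'$ in the lower bound satisfies $q'=m(q')$.
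\end{enumerate}
\end{theorem}

For $x=1\cdots1$, the condition $V\ge C$ holds whenever some set of $k-1$ items has frequency at most $1/C$. Indeed, that frequency equals both $q_x+q_y$ and $m_x+m_y$ for a neighbor $y$ of $x$. In the second example of Section~\ref{sec:examples} we have $V=\Theta(\tau^{-4})$ and $B=\Theta(\tau^{-3})$.

The constants in Theorem~\ref{thm:samples} can be exponential in $k$ or larger. For the whole table we can move this dependence into the range of $\varepsilon$, leaving a gap of only $O(k)$. Let $\Sigma=\sum_ym_y\phi_y\phi_y^{\top}$ and $I_x(y)=\phi_x^{\top}\Sigma^{-1}\phi_y$.

\begin{theorem}\label{thm:absolute}
Let $q$ be a distribution with $m=m(q)>0$, let $0<\varepsilon\le1/(40a^2)$ and $0<\delta\le1/8$, and put $n^*=\max_xn_\varepsilon(I_x)$. For estimating all cells of $m$ at once, $m(\hat q)$ succeeds with $O(n^*(k+\log\frac1\delta))$ samples, and $\Omega(n^*\log\frac1\delta)$ samples are necessary. The implied constants are absolute.
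\end{theorem}

We do not determine the sample complexity of a single cell when the family and the data are both arbitrary. There we prove only the upper bound in Theorem~\ref{thm:samples}(a).

{\bf Overview.}
Section~\ref{sec:noisy} treats deterministic noise and proves Theorems~\ref{thm:main} and~\ref{thm:formula}. Section~\ref{sec:sampling} treats sampling and proves Theorems~\ref{thm:samples} and~\ref{thm:absolute}.

\subsection{Related work}

The maxent table is the maximum likelihood fit of a log-linear model~\cite{Birch,Csiszar}. For triples this is Bartlett's model without three-factor interaction~\cite{Bartlett}, and \eqref{eq:ps} is a relative of Kirkwood's superposition approximation~\cite{Kirkwood}. In data mining, maxent estimates have been used to approximate queries~\cite{PMS} and to rank itemsets~\cite{Meo,Tatti}. The numbers $c_y$ are the inclusion--exclusion sums behind the bounds of Calders and Goethals~\cite{CG}.

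Straszak and Vishnoi~\cite{SV} proved that maxent distributions are stable in total variation distance. Under a condition on the facets of the marginal polytope, their bound is roughly the square root of the input error times a polynomial in the dimension. Guarantees are also known in log loss~\cite{DPS} and, for two marginals, in Wasserstein distance~\cite{DDD}. Boniface, Devriendt and Ho\c sten~\cite{BDH} use bases of the vectors $\phi_y$ to find, in certain cases, the orders of magnitude of the critical points of the likelihood.

Our main tool is Rockafellar's theory of elementary vectors~\cite{Rock}, and Lemma~\ref{lem:key} is a quantitative use of the alternative in Minty's painting lemma~\cite{Minty}. The number $a$ is a circuit imbalance measure~\cite{ENV}. Related arguments give additive proximity bounds in separable convex optimization~\cite{HS}. Lemma~\ref{lem:linear} uses the known phenomenon that weighted projections have norm bounded independently of the weights~\cite{Stewart}. The lower bounds follow Le Cam's two-point method~\cite{Tsybakov}.

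{\bf Comparisons.}
The closest result we know is \cite[Theorem~1]{PS}. It covers one family and rare triples, and has no accompanying lower bound. The bound of~\cite{SV} depends much better on the dimension than Theorem~\ref{thm:main}, but it is additive, so it gives no relative guarantee for a cell that is smaller than the input error. Classical asymptotics~\cite{BFH,White} identify $\Var_qI_x$ as the limiting variance of $\sqrt n\log m(\hat q)_x$ for fixed $q$ and $n\to\infty$. In that limit every possible outcome is seen many times. In our theorems neither the constants nor the range of $\varepsilon$ depend on $q$, so they also cover samples in which the target never occurs.

\section{Frequency estimates from noisy inputs}\label{sec:noisy}

\subsection{Preliminaries}

Logarithms are natural. Products, quotients and functions of vectors are taken entrywise, and $e_y$ is a unit vector. Two tables have the same frequencies exactly when their difference lies in $K$. The entropy $-\sum_yp_y\log p_y$ is continuous and strictly concave, so $m(q)$ exists and is unique. We use two standard facts.

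\begin{fact}[\cite{Birch,Csiszar}]\label{fact:birch}
If some positive table has the same frequencies as $q$, then $m(q)$ is the unique positive table $p$ with $p-q\in K$ and $\log p\in L$.
\end{fact}

\begin{fact}[\cite{Rock}]\label{fact:conformal}
Every nonzero vector $v$ of a subspace is a sum of elementary vectors $g$ of that subspace, each satisfying $g_yv_y>0$ whenever $g_y\ne0$.
\end{fact}

The constant functions lie in $L$. Hence $m(sq)=s\,m(q)$ for $s>0$, the entries of each $h\in K$ sum to zero, and $a\ge1$. If $m=m(q)>0$ and $q'\ge q/2$, then $m(q')>0$, because the positive table $m/2+q'-q/2$ has the frequencies of $q'$. We will also use
\begin{equation}\label{eq:R}
R(\rho)\subseteq[e^{-3a\rho},e^{3a\rho}]\qquad(0\le\rho\le1/2).
\end{equation}

For the full family, let $\sigma_y=1$ if the numbers of ones in $y$ and $x$ have the same parity, and $\sigma_y=-1$ otherwise. Then $K$ is spanned by $\sigma$, so
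\[
a=N/2,\qquad \G_x=\{\pm(e_y-\sigma_ye_x):y\ne x\}.
\]
The numbers $c_y$ of the introduction are $q_y-\sigma_yq_x$. A positive table $p$ has $\log p\in L$ exactly when
\begin{equation}\label{eq:bartlett}
p_x=\prod_{y\ne x}p_y^{-\sigma_y}.
\end{equation}

\subsection{Stability of the maxent estimate}

{\bf High-level description.}
The vector $u=\log(m'/m)$ lies in $L$. We show that a large $u_x$ yields some $g\in\G_x$ such that all cells with $g_y>0$ have grown and all cells with $g_y<0$ have shrunk. There is then no cancellation in $\ip g{m'-m}$, so this error must already be present in the input.

\begin{lemma}\label{lem:key}
Let $u\in L$ and $\alpha,\beta\ge0$, and suppose $u_x>a\alpha+(a-1)\beta$. Then there is $g\in\G_x$ such that $u_y>\alpha$ whenever $g_y>0$, and $u_y<-\beta$ whenever $g_y<0$.
\end{lemma}

\begin{proof}
Let $P=\{y:u_y>\alpha\}$ and $Q=\{y:u_y<-\beta\}$, so that $x\in P$. Let $D$ be the cone of vectors that are nonnegative on $P$, nonpositive on $Q$ and zero elsewhere. By Fact~\ref{fact:conformal} it suffices to find $g\in L\cap D$ with $g_x>0$.

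Suppose there is none. Then $-e_x$ lies in the dual cone of $L\cap D$. By Farkas' lemma this dual cone is $K+D^*$, where $D^*$ consists of all vectors that are nonnegative on $P$ and nonpositive on $Q$. So $h=e_x+v$ lies in $K$ for some $v\in D^*$. In particular $h\in D^*$ and $h_x>0$. By Fact~\ref{fact:conformal} we may replace $h$ by an elementary vector of $K$ that lies in $D^*$ and has $h_x=1$.

Put $s=\|h\|_1/2\le a$. The negative entries of $h$ sum to $-s$, and the positive entries other than $h_x$ sum to $s-1$. If $h_y<0$, then $y\notin P$ and $u_y\le\alpha$. If $h_y>0$, then $y\notin Q$ and $u_y\ge-\beta$. Since $\ip hu=0$,
\[
u_x=-\sum_{y\ne x}h_yu_y\le s\alpha+(s-1)\beta\le a\alpha+(a-1)\beta,
\]
a contradiction.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
For all $g\in L$ we have $\ip g{q'-q}=\ip g{m'-m}$. Hence for $g\in\G$,
\begin{equation}\label{eq:identity}
\ip{\bar g}{q'-q}=\sum_y\bar g_ym_y\Big(\frac{m'_y}{m_y}-1\Big),\qquad\text{where }\sum_y|\bar g_y|m_y=1.
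\end{equation}
This proves (b).

For (a), first assume $m'>0$. Then $u=\log(m'/m)\in L$ by Fact~\ref{fact:birch}. Put $\alpha=\log(1+\rho_x)$ and $\beta=-\log(1-\rho_x)$. Suppose $u_x>a\alpha+(a-1)\beta$, and take $g$ from Lemma~\ref{lem:key}. Then $m'_y/m_y-1$ exceeds $\rho_x$ where $g_y>0$ and is below $-\rho_x$ where $g_y<0$. So \eqref{eq:identity} gives $\ip{\bar g}{q'-q}>\rho_x$, contradicting the definition of $\rho_x$. In the same way, if $-u_x>a\beta+(a-1)\alpha$, then the lemma for $-u$ with $\alpha$ and $\beta$ exchanged gives $\ip{\bar g}{q'-q}<-\rho_x$. Therefore $e^{u_x}\in R(\rho_x)$.

For general $q'$, apply this to the positive tables $q^\eta=(1-\eta)q'+\eta m$, whose input error is $(1-\eta)\rho_x$. We get $m(q^\eta)_x/m_x\in R(\rho_x)$. The entropy of $m(q^\eta)$ is at least that of $(1-\eta)m'+\eta m$. So each limit point of the bounded family $m(q^\eta)$, as $\eta\to0$, has the frequencies of $q'$ and at least the entropy of $m'$. It therefore equals $m'$, and (a) follows.

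For (c), define $q$ as follows. Two cells with $\sigma_y=-1$ get the value $\tau$, and the other $a-2$ such cells get the value $1$. The cells $y\ne x$ with $\sigma_y=1$ get the value $(a-2+2\tau)/(a-1)$. Thus $\sum_{y\ne x}\sigma_yq_y=0$. Let $q'_y=(1-\sigma_y\rho)q_y$ for $y\ne x$, and define $q_x$ and $q'_x$ by \eqref{eq:bartlett}. Then $m=q$, $m'=q'$, and
\[
m'_x/m_x=(1+\rho)^a/(1-\rho)^{a-1}.
\]
As $\tau\to0$, both $q_x$ and $q'_x$ are $O(\tau^2)$, while all other entries are $\Omega(\tau)$. Hence $\rho_x\to\rho$. The total masses of $q$ and $q'$ have ratio $1+O(\tau^2)$, so normalizing the tables changes neither limit. Replacing $\rho$ by $-\rho$ gives the other endpoint.\qed
\end{proof}

\subsection{The explicit formula}

For any choice of the basis $J$, the monomial \eqref{eq:formula} is exact when $p=m$. The greedy scan ensures that it uses only well estimated cells.

\begin{proof}[Theorem~\ref{thm:formula}]
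Every cell with $m_y\ge\mu_x$ has $p_y\ge(1-\varepsilon)\mu_x$. So once all cells with $p_y\ge(1-\varepsilon)\mu_x$ have been scanned, the kept vectors span $\phi_x$. By uniqueness of the expansion, every $y\in J$ with $t_y\ne0$ satisfies $p_y\ge(1-\varepsilon)\mu_x$. For such $y$, either $m_y\ge\mu_x$ or $m_y\ge p_y-\varepsilon\mu_x\ge(1-2\varepsilon)\mu_x$. In both cases
\[
|p_y/m_y-1|\le\rho:=\varepsilon/(1-2\varepsilon)<1.
\]
Since $\log m\in L$, we have $m_x=\prod_{y\in J}m_y^{t_y}$, so $\tilde p_x/m_x=\prod_{t_y\ne0}(p_y/m_y)^{t_y}$.

If $x\in J$, this is $p_x/m_x\in R(\rho)$. Otherwise $e_x-\sum_{y\in J}t_ye_y$ is, up to scaling, the only nonzero vector of $K$ supported in $J\cup\{x\}$, so it is elementary. Hence the positive $t_y$ sum to some $s\le a$ and the negative ones to $-(s-1)$. The product again lies in $R(\rho)$.\qed
\end{proof}

\section{Frequency estimates from samples}\label{sec:sampling}

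\subsection{Estimating one mean}

For $n$ samples and a nonconstant function $f$, Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\Pr\big(|\ip f{\hat q-q}|>\gamma\big)\le2\exp\Big(-\frac{n}{2n_\gamma(f)}\Big).
\end{equation}
Note that $n_{\gamma}(f)\le s^2n_{s\gamma}(f)$ for $s\ge1$.

For the lower bounds, let $\Delta(q,q')=\min\{\KL(q\|q'),\KL(q'\|q)\}$. By the Bretagnolle--Huber inequality~\cite[Section~2.4]{Tsybakov}, the two error probabilities of a test between $q$ and $q'$ sum to at least $\frac12e^{-n\Delta(q,q')}$. Suppose that no output is accurate for both $q$ and $q'$. Then an estimator that succeeds at both yields a test, and for $\delta\le1/8$ it needs
\begin{equation}\label{eq:lecam}
n\ge\frac{\log(1/(4\delta))}{\Delta(q,q')}\ge\frac{\log(1/\delta)}{3\Delta(q,q')}.
\end{equation}
A number with relative error at most $\varepsilon$ for both $m_x$ and $m'_x$ exists only if
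\begin{equation}\label{eq:overlap}
\frac{1-\varepsilon}{1+\varepsilon}\le\frac{m'_x}{m_x}\le\frac{1+\varepsilon}{1-\varepsilon}.
\end{equation}
For $\varepsilon<1/3$ this fails whenever $|m'_x/m_x-1|\ge3\varepsilon$.

\begin{lemma}\label{lem:twopoint}
If $n_\gamma(f)\ge6$, there is a distribution $q'\ge q/2$ with $|\ip f{q'-q}|=\gamma$ and $\Delta(q,q')\le6/n_\gamma(f)$.
\end{lemma}

\begin{proof}
Let $f_0=f-\E_qf$, $v=\Var_qf$ and $b=\|f_0\|_\infty$. Since $v\le b^2$, the hypothesis gives $b\ge2\gamma$.

If $v\ge2\gamma b$, take $q'=q\,(1+\gamma f_0/v)$. Bounding $\KL$ by the $\chi^2$-divergence gives $\KL(q'\|q)\le\gamma^2/v$, and in this case $n_\gamma(f)\le\frac32v/\gamma^2$.

Otherwise choose $y$ with $|f_0(y)|=b$, and take $q'=(1-\gamma/b)q+(\gamma/b)e_y$. Then $\KL(q\|q')\le-\log(1-\gamma/b)\le2\gamma/b$, and in this case $n_\gamma(f)\le3b/\gamma$.

In both cases $q'\ge q/2$ and $|\ip f{q'-q}|=\gamma$.\qed
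\end{proof}

Each $g\in\G$ has a zero entry, because $\dim L\ge2$. Also $\|\bar g\|_\infty\ge1$, because $m$ is a distribution. Hence $\|\bar g-\E_q\bar g\|_\infty\ge1/2$, and
\begin{equation}\label{eq:six}
n_\gamma(\bar g)\ge6\qquad(g\in\G,\ \gamma\le1/12).
\end{equation}

\subsection{Arbitrary families and arbitrary data}

\begin{proof}[Theorem~\ref{thm:samples}(a)]
Apply \eqref{eq:bernstein} with $\gamma=\varepsilon/(6a)$ to each $\bar g$ with $g\in\G_x$. If
\[
n\ge72a^2\max_{g\in\G_x}n_\varepsilon(\bar g)\,\log(2|\G|/\delta),
\]
then with probability at least $1-\delta$ the table $q'=\hat q$ has $\rho_x\le\gamma$. By Theorem~\ref{thm:main}(a) and \eqref{eq:R}, $m(\hat q)_x/m_x$ then lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$. Using $\G$ in place of $\G_x$ covers all cells at once.

For the lower bound, let $\varepsilon\le1/36$ and choose $g\in\G$ maximizing $n_\varepsilon(\bar g)$. By \eqref{eq:six}, Lemma~\ref{lem:twopoint} applies to $\bar g$ with $\gamma=3\varepsilon$. It gives $q'$ with $m(q')>0$ and $\Delta(q,q')\le54/n_\varepsilon(\bar g)$. By Theorem~\ref{thm:main}(b), some cell has $|m'_y/m_y-1|\ge3\varepsilon$. Now apply \eqref{eq:lecam}.\qed
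\end{proof}

\subsection{A single itemset}

The last argument does not say which cell moves. For the full family we force the target to move by perturbing all cells together, each in the direction that increases $m_x$.

\begin{lemma}\label{lem:push}
Consider the full family. Let $0<\gamma\le1/(4N)$ and
\[
\lambda=\min\big\{\sqrt{\gamma/B},\ 8N\gamma/\sqrt V\big\}.
\]
Put $\eta_x=\lambda\sqrt{q_x}+2\lambda^2$. For $y\ne x$, put $\eta_y=\lambda\sqrt{q_y}$ if $q_y\ge4\lambda^2$, and $\eta_y=0$ otherwise. Define $\tilde q_x=q_x+\eta_x$ and $\tilde q_y=q_y-\sigma_y\eta_y$ for $y\ne x$. Then $\tilde q\ge q/2$ and $m(\tilde q)_x>(1+\gamma)m_x$.
\end{lemma}

\begin{proof}
For $y\ne x$ we have $\eta_y\le q_y/2$, so $\tilde q\ge q/2$ and $\tilde m=m(\tilde q)>0$. Also $\eta_y+2\lambda^2\ge\lambda\sqrt{q_y}$, which gives
\begin{equation}\label{eq:eta}
\eta_x+\eta_y\ge\max\big\{2\lambda^2,\ \lambda\sqrt{q_x+q_y}\big\}.
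\end{equation}
Let $\beta=\tilde m_x-m_x$, and suppose that $\beta\le\gamma m_x$. The vector $(\tilde m-m)-(\tilde q-q)$ lies in $K$, so it equals $(\beta-\eta_x)\sigma$. Thus for $y\ne x$,
\[
\tilde m_y=m_y(1-\sigma_yz_y),\qquad z_y=\frac{\eta_x+\eta_y-\beta}{m_y}\ge\frac{\eta_x+\eta_y-\gamma m_x}{m_y}.
\]
Provided that all $z_y>-1$, equation~\eqref{eq:bartlett} gives
\begin{equation}\label{eq:product}
1+\gamma\ge\frac{\tilde m_x}{m_x}=\prod_{y\ne x}(1-\sigma_yz_y)^{-\sigma_y}\ge\prod_{y\ne x}(1+z_y).
\end{equation}

First let $\lambda^2=\gamma/B$. By \eqref{eq:eta}, $\eta_x+\eta_y\ge2\gamma/B\ge2\gamma m_x$, so all $z_y\ge0$. The cell attaining $B$ has $z_y\ge2\gamma$. This contradicts \eqref{eq:product}.

Now let $\lambda=8N\gamma/\sqrt V$. We claim that all $z_y\ge-2\gamma$. This is clear if $m_y\ge m_x/2$. If $m_y<m_x/2$, then
\[
q_x+q_y\ge|q_y-\sigma_yq_x|=|m_y-\sigma_ym_x|\ge m_x/2.
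\]
Every cell $w\ne x$ has $q_w=m_w+\sigma_w(q_x-m_x)\le m_w+m_x+q_x$. Therefore
\[
V\le\frac{2q_x}{m_x^2}+\frac1{m_x}\le\frac{4(q_x+q_y)}{m_x^2}.
\]
By \eqref{eq:eta}, $\eta_x+\eta_y\ge4N\gamma m_x$, so $z_y\ge0$ and the claim holds. For the cell attaining $V$, \eqref{eq:eta} gives $\eta_x+\eta_y\ge8N\gamma(m_x+m_y)$, so $z_y\ge8N\gamma$. The last product in \eqref{eq:product} is thus at least $(1+8N\gamma)(1-2N\gamma)\ge1+2N\gamma$, again a contradiction.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:samples}(b)]
For $g\in\G_x$ we have $\bar g=\pm(e_y-\sigma_ye_x)/(m_x+m_y)$ for some $y$. So $n_\varepsilon(\bar g)\le V/\varepsilon^2+2B/\varepsilon$, and part (a) gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:push} with $\gamma=6\varepsilon$. Let $Z=\sum_y\tilde q_y$ and $q'=\tilde q/Z$. By Cauchy--Schwarz, $Z\le1+\lambda\sqrt N+2\lambda^2$. Since $\lambda\le8N\gamma/\sqrt V$, we have $Z\le1+\gamma/4$ when $V\ge C$ for a suitable $C$ depending only on $N$. Hence
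\[
m(q')_x\ge\frac{1+\gamma}{1+\gamma/4}\,m_x\ge(1+3\varepsilon)m_x.
\]
Using $\log t\le t-1$ twice,
\[
\KL(q\|q')=\sum_{q_y>0}q_y\log\frac{q_y}{\tilde q_y}+\log Z
\le\sum_{\tilde q_y>0}\frac{\eta_y^2}{\tilde q_y}\le4N\lambda^2.
\]
In the last step each term with $y\ne x$ is at most $2\lambda^2$, and the term for $x$ is at most $(2\lambda^2q_x+8\lambda^4)/(q_x+2\lambda^2)\le4\lambda^2$. Finally $1/\lambda^2=\Omega(V/\varepsilon^2+B/\varepsilon)$, so \eqref{eq:lecam} gives the claim.\qed
\end{proof}

When the data has maximum entropy, we can instead move along an elementary vector and stay inside the model.

\begin{proof}[Theorem~\ref{thm:samples}(c)]
Let $\kappa>0$ be the smallest nonzero $|g_y|$ over $g\in\G$ and cells $y$. It depends only on $\F$.

By the definition of $\mu_x$, each $g\in\G_x$ is nonzero at some cell with $m_y\ge\mu_x$. So $\|\bar g\|_\infty\le1/(\kappa\mu_x)$. Since $q=m$, also $\E_q\bar g^2\le\|\bar g\|_\infty$. Thus $n_\varepsilon(\bar g)\le3/(\kappa\varepsilon^2\mu_x)$, and part (a) gives the upper bound for $m(\hat q)_x$. For formula~\eqref{eq:formula}, apply \eqref{eq:bernstein} to the $N$ functions $e_y/\max(m_y,\mu_x)$, with $\gamma=\varepsilon/(12a)$. Each has $n_\gamma\le2/(\gamma^2\mu_x)$. Theorem~\ref{thm:formula} and \eqref{eq:R} then give the same bound.

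For the lower bound, note that $\phi_x$ is not in the span of $\{\phi_y:m_y>\mu_x\}$. So some vector of $L$ vanishes on these cells and is positive at $x$. By Fact~\ref{fact:conformal} there is such a vector $g$ in $\G$. It has $g_x\ge\kappa$ and $\E_mg^2\le\E_m|g|\le N\mu_x$. Choose $c$ so small that $N\mu_x\le\kappa/4$ and $\lambda:=6\varepsilon/\kappa\le1$.

Let $q'=me^{\lambda g}/Z$ with $Z=\E_me^{\lambda g}$. Then $q'=m(q')$ by Fact~\ref{fact:birch}. From $e^t\le1+t+t^2$ for $|t|\le1$ we get
\[
\log Z\le\lambda\E_mg+\lambda^2\E_mg^2\le2\lambda N\mu_x\le\lambda\kappa/2.
\]
Hence $\log(q'_x/m_x)\ge\lambda\kappa/2=3\varepsilon$, while $\KL(m\|q')=\log Z-\lambda\E_mg\le\lambda^2N\mu_x$. Now apply \eqref{eq:lecam}.\qed
\end{proof}

\subsection{Absolute constants for the whole table}

We show that the first-order approximation of $\log m(q')$ is accurate in a range that does not depend on $q$. The definition of $I_x$ gives $I_x\in L$, $I_x(y)=I_y(x)$, and
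\begin{equation}\label{eq:reproduce}
f=\sum_yf_ym_yI_y\qquad(f\in L).
\end{equation}

\begin{lemma}\label{lem:linear}
Let $q'$ be a table, $m'=m(q')$, and $\ell_x=\ip{I_x}{q'-q}$. Then $\rho_x\le\|\ell\|_\infty$ for all $x$. If $m'>0$ and $u=\log(m'/m)$ satisfies $\|u\|_\infty\le1/(8a)$, then $\|\ell-u\|_\infty\le\|u\|_\infty/4$.
\end{lemma}

\begin{proof}
By symmetry, $\ell=\sum_y(q'_y-q_y)I_y\in L$. By \eqref{eq:reproduce}, $\ip f{q'-q}=\ip f{m\ell}$ for all $f\in L$. Taking $f=\bar g$ proves the first claim.

For the second, let $v=\ell-u\in L$, $r=e^u-1-u$ and $s=\|u\|_\infty^2$, so that $\|r\|_\infty\le s$. Since also $\ip f{q'-q}=\ip f{m(e^u-1)}$, we have $\ip f{m(v-r)}=0$ for all $f\in L$. Suppose $\|v\|_\infty>2as$. Lemma~\ref{lem:key}, applied to $v$ or $-v$ with $\alpha=\beta=s$, gives a nonzero $g\in L$ with $g_yv_y>s|g_y|$ on its support. Then $\ip g{m(v-r)}>0$, which is impossible. So $\|v\|_\infty\le2as\le\|u\|_\infty/4$.\qed
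\end{proof}

\begin{proof}[Theorem~\ref{thm:absolute}]
Let $q'=\hat q$ and $n\ge8n^*\log(2N/\delta)$. By \eqref{eq:bernstein}, $\|\ell\|_\infty\le\varepsilon/2$ with probability at least $1-\delta$. In that event all $\rho_x\le\varepsilon/2$ by Lemma~\ref{lem:linear}. Theorem~\ref{thm:main}(a) and \eqref{eq:R} give $m'>0$ and $\|u\|_\infty\le3a\varepsilon/2\le1/(8a)$. The second claim of the lemma improves this to $\|u\|_\infty\le\frac43\|\ell\|_\infty\le\frac23\varepsilon$. So every cell has relative error at most $\varepsilon$.

For the lower bound, let $\gamma=3\varepsilon\le1/12$ and choose $x$ maximizing $n_\gamma(I_x)$. Then $n_\gamma(I_x)\ge n^*/9$. By \eqref{eq:reproduce}, each $\bar g$ is a convex combination of the functions $\pm I_y$. Since $n_\gamma$ is convex and even, \eqref{eq:six} gives $n_\gamma(I_x)\ge6$. Lemma~\ref{lem:twopoint} now yields $q'$ with $m'>0$, $|\ell_x|=3\varepsilon$ and $\Delta(q,q')\le54/n^*$.

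If one output were accurate for both $m$ and $m'$ in all cells, then \eqref{eq:overlap} would give $\|u\|_\infty\le2.1\varepsilon\le1/(8a)$. Lemma~\ref{lem:linear} would then give $\|\ell\|_\infty\le\frac54\cdot2.1\varepsilon<3\varepsilon$, a contradiction. So \eqref{eq:lecam} applies.\qed
\end{proof}

\end{document}
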